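# Existence and Nonexistence of Fixed Points for Multivalued Mappings with Noncompact Values

Claude

*Autonomous unpublished manuscript*

Two theorems are proved for multivalued mappings whose values need not be compact. Let $K$ be a nonempty bounded closed convex subset of a Banach space $X$. First, suppose that $X$ satisfies Opial's condition and has a modulus of convexity of power type. Then every nonexpansive mapping defined on a uniform neighbourhood of $K$, with nonempty closed convex values contained in $K$, has a fixed point. Second, suppose that the norm of $X$ is Fréchet differentiable. Then every closed-valued self-mapping of $K$ that is generalized nonexpansive in Suzuki's sense has a fixed point if and only if $K$ is compact. In Hilbert spaces the second theorem also holds for proximinal values.

## 1. Introduction

Throughout, $X$ is a real Banach space with closed unit ball $B_X$. For $K\subset X$, we write $CB(K)$ for the nonempty closed bounded subsets of $K$ and $CC(K)$ for the convex ones among them. We write $P(K)$ for the proximinal ones, that is, those containing a nearest point to every $x\in X$. With $H$ the Hausdorff metric, a multivalued mapping $T$ is *nonexpansive* if $H(Tx,Ty)\le\|x-y\|$ for all $x,y$ in its domain. It satisfies *condition* $(C_\lambda)$ if

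$$\lambda\, d(x,Tx)\le\|x-y\|\quad\text{implies}\quad H(Tx,Ty)\le\|x-y\|. \tag{1.1}$$

For $\lambda=1/2$ this is the multivalued form of Suzuki's condition [1], and $T$ is called *generalized nonexpansive*. Other values of $\lambda$ were introduced in [2]; the condition becomes stronger as $\lambda$ decreases. A fixed point is a point with $x\in Tx$, and $P_T(x)$ denotes the set of points of $Tx$ nearest to $x$.

Nadler's theorem on contractions [3] needs only closed values. The classical theorems on nonexpansive mappings need compact values. These are due to Lami Dozo [4], under Opial's condition, and to Lim [5], in uniformly convex spaces; see [6, 7] for surveys and open problems. Compact values are also assumed in the existence theorems of [8] for generalized nonexpansive mappings. The recent fixed point theorem for all reflexive spaces [9] is stated for single-valued mappings.

Zuo [10] sought to free the approximation of fixed points from compactness and from the endpoint condition. That paper treats generalized nonexpansive mappings $T:K\to P(K)$ in uniformly convex spaces, with Opial's condition for weak convergence. It assumes that a fixed point exists and that $P_T$ is nonexpansive. This leaves a prior question: once the values are not compact, do hypotheses on $T$ alone produce a fixed point? We prove the following for a nonempty bounded closed convex set $K$.

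**(A)** Let $X$ satisfy Opial's condition and have a modulus of convexity of power type, and let $\rho>0$. Then every nonexpansive $T:K+\rho B_X\to CC(K)$ has a fixed point (Theorem 3.3).

**(B)** Let the norm of $X$ be Fréchet differentiable and let $0<\lambda\le1/2$. Every $T:K\to CB(K)$ satisfying $(C_\lambda)$ has a fixed point if and only if $K$ is compact. In a Hilbert space, $CB(K)$ may be replaced by $P(K)$ (Theorem 3.6).

Statement (A) uses no compactness, no endpoint condition and no hypothesis on $P_T$. Nor does it need a weakly continuous duality mapping, which is more restrictive than Opial's condition [11]. It applies, for instance, to all the spaces $\ell_p(\ell_s)$ with $1<p,s<\infty$. Statement (B) settles the question for the class of [10] on every bounded closed convex subset of a Hilbert space. It is an analogue of the theorems of Klee [12] for continuous mappings and of Lin and Sternfeld [13] for Lipschitz mappings.

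Both proofs regard $x$ as a pursuer and $y\in Tx$ as an evader with the same top speed, as in the lion and man game. A different connection between this game and fixed points is given in [14]. Convex values allow the evader to respond continuously. Bollobás, Leader and Walters [15] observed that a continuous evader in a disc is defeated by Brouwer's theorem. For (A) we develop an infinite-dimensional form of that idea, in which the pursuer's path is shown to converge in norm. For (B), condition (1.1) forbids very short steps of the pursuer, and this lets the evader escape along a tree.

## 2. Preliminaries

The space $X$ satisfies *Opial's condition* [16] if $\limsup_n\|x_n-x\|<\limsup_n\|x_n-y\|$ whenever $x_n\rightharpoonup x$ and $y\ne x$. Its modulus of convexity is of *power type* if there are $q\ge2$ and $0<c\le1$ such that

$$\Big\|\frac{a+b}{2}\Big\|\le 1-c\|a-b\|^q,\qquad a,b\in B_X. \tag{2.1}$$

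Such a space is uniformly convex, hence reflexive.

If the norm is Fréchet differentiable away from $0$, then $J(v)$ denotes the norm-one functional with $J(v)(v)=\|v\|$, for $v\neq0$. The mapping $J$ is odd and norm-to-norm continuous. For a given $T$ we always put $r(x)=d(x,Tx)$.

**Lemma 2.1** (see [3]). *If $K$ is nonempty, bounded, closed and convex, and $T:K\to CB(K)$ is nonexpansive, then $\inf_K r=0$.*

This follows by applying Nadler's theorem to $(1-\varepsilon)T+\varepsilon k$, with $k\in K$.

**Lemma 2.2** (see [17]). *A multivalued self-mapping of a nonempty compact convex subset of $\mathbb R^n$, with closed graph and nonempty convex values, has a fixed point.*

**Lemma 2.3** (see [18]). *Let $\{x_n\},\{y_n\}$ be bounded sequences with $x_{n+1}=(x_n+y_n)/2$ and $\|y_{n+1}-y_n\|\le\|x_{n+1}-x_n\|$. Then $\|x_n-y_n\|\to0$.*

**Lemma 2.4.** *Let $X$ satisfy (2.1).*

(i) *Let $w$ be the nearest point to $v$ in a finite-dimensional subspace $E$, and let $w'\in E$ satisfy $\|v-w'\|\le1$. Then*
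$$c\|w-w'\|^q\le\|v-w'\|-\|v-w\|.$$

(ii) *Let $X$ also satisfy Opial's condition. For $\varphi\in X^*$ and $\varepsilon>0$ there is a finite-dimensional subspace $E$ such that $|\varphi(v)|\le\varepsilon$ whenever $v\in B_X$ and $d(v,E)=\|v\|$. Every larger subspace has the same property.*

*Proof.* (i) Put $t=\|v-w'\|$, which we may assume positive. By (2.1),
$$\|v-w\|\le\|v-(w+w')/2\|\le t-ct^{1-q}\|w-w'\|^q,$$
and $t^{1-q}\ge1$.

(ii) Otherwise there are $v_n\in B_X$ with $\varphi(v_n)>\varepsilon$ and $d(v_n,\operatorname{span}\{v_i:i<n\})=\|v_n\|$. A subsequence converges weakly to some $v\ne0$. Since $v$ lies in the closed span of the $v_i$, we have $\|v_n\|\le\|v_n-v\|+o(1)$. This contradicts Opial's condition. □

Part (ii) is a form of the relation between Opial's condition and the duality mapping at zero found in [11].

## 3. Main Results

Until Corollary 3.4, $X$ satisfies (2.1) and Opial's condition.

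A sequence of finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ is called *admissible* if there are finite sets $\Lambda_1\subset\Lambda_2\subset\cdots\subset B_{X^*}$ such that

$$\begin{aligned}
\|x\|&\le2\max_{\varphi\in\Lambda_n}|\varphi(x)| &&\text{for }x\in E_n,\\
|\varphi(v)|&\le2^{-n} &&\text{for }n\ge2,\ \varphi\in\Lambda_{n-1},\ v\in B_X,\ d(v,E_n)=\|v\|.
\end{aligned}\tag{3.1}$$

Let $f$ be a linear functional on $\bigcup E_n$, possibly unbounded, and put $\mu_n=\|f|_{E_n}\|$. An *$f$-path* is a finite or infinite sequence in $B_X$ of the form

$$z_0=0,\qquad z_n=z_{n-1}+t_nv_n,\qquad 0<t_n\le1,\quad v_n\in B_{E_n},\quad f(v_n)=\mu_n.$$

For a finite path, $f$ need only be defined on the subspaces involved. We put $\tau_n=t_1+\dots+t_n$ and $A=(12q)^{q-1}$. Note that $\mu_n$ is nondecreasing and $f(z_n)\ge0$.

**Lemma 3.1.** *Along an $f$-path,*
$$\mu_j\le3e^{-(\tau_n-\tau_j)/4}\mu_n,\qquad 1\le j\le n. \tag{3.2}$$
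*Moreover, for all numbers $a_n\ge0$,*
$$\mu_j\Big(\sum_{n>j}t_na_n\Big)^q\le A\sum_{n>j}t_n\mu_na_n^q. \tag{3.3}$$

*Proof.* We have
$$\mu_j(\tau_n-\tau_j)\le f(z_n-z_j)\le f(z_n)\le\mu_n.$$
Thus $\mu$ at least triples whenever $\tau$ grows by $3$. Since the steps are at most $1$, we get $\mu_n\ge3^{\lfloor(\tau_n-\tau_j)/4\rfloor}\mu_j$, which gives (3.2).

For (3.3) we may assume $\mu_j>0$. Then
$$\sum_{n>j}t_n\Big(\frac{\mu_j}{\mu_n}\Big)^{1/(q-1)}\le3\int_0^\infty e^{-s/(4q)}\,ds=12q,$$
and Hölder's inequality gives (3.3). □

**Lemma 3.2.** *Let $\{E_n\}$ be admissible. Every infinite $f$-path with $\mu_1>0$ and $t_n\to0$ converges in norm.*

*Proof.* This is clear if $\{\tau_n\}$ is bounded. So let $\tau_n\to\infty$; then $\mu_n\to\infty$ by (3.2). Also $\|v_n\|=1$, because $f(v_n)=\mu_n>0$.

For $j\le n$ let $w_{n,j}$ be the nearest point to $v_n$ in $E_j$. Lemma 2.4(i) with $w'=0$ gives
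$$c\mu_n\|w_{n,j}\|^q\le\mu_n\big(1-\|v_n-w_{n,j}\|\big)\le f(w_{n,j})\le\mu_j\|w_{n,j}\|. \tag{3.4}$$
From this, (3.2) and (3.1),
$$\|w_{n,j}\|\le\frac3c\,e^{-(\tau_n-\tau_j)/(4q)},\qquad |\varphi(v_n-w_{n,j})|\le2^{-j}\quad(\varphi\in\Lambda_{j-1}). \tag{3.5}$$

Let $\varphi\in\Lambda_{j-1}$, $n>j$ and $s=\tau_n-\tau_j$. Let $i$ be the first index with $\tau_i\ge\tau_j+s/2$. Then $j<i\le n$, $i\ge s/2$ and $\tau_n-\tau_i\ge s/2-1$. Applying (3.5) with $i$ in place of $j$ gives $|\varphi(v_n)|\le Ce^{-s/(8q)}$, where $C$ depends only on $c$ and $q$. Let $z$ be a weak cluster point of $\{z_n\}$. Summation yields
$$|\varphi(z-z_n)|\le8qC\,e^{-(\tau_n-\tau_j)/(8q)},\qquad\varphi\in\Lambda_{j-1},\ n\ge j. \tag{3.6}$$

Fix $\varepsilon>0$. Choose $\Theta>0$, then an integer $N$, and then $z'\in\bigcup E_n$, so that
$$8qCe^{-\Theta/(8q)}\le\varepsilon,\qquad(\Theta+1)(cN)^{-1/q}\le\varepsilon,\qquad\|z-z'\|\le\varepsilon.$$
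For all large $k$, with $m=k+N$, we have
$$z'\in E_k,\qquad|f(z')|\le\varepsilon\mu_k,\qquad\|z_m-z_k\|\le\varepsilon,\qquad(\Theta+1)2^{-k}\le\varepsilon.$$
Fix such a $k$. Choose $n$ with $\Theta\le\tau_n-\tau_m\le\Theta+1$, and put
$$W_j=\sum_{m<l\le n}t_lw_{l,j}\in E_j,\qquad k\le j\le m.$$

By Lemma 2.4(i) and telescoping, $\sum_{j=k+1}^m\|w_{l,j}-w_{l,j-1}\|^q\le1/c$ for each $l>m$. Hence the mean of $\|W_j-W_{j-1}\|$ over $k<j\le m$ is at most $(\Theta+1)(cN)^{-1/q}$. Fix $j$ in this range with $\|W_j-W_{j-1}\|\le\varepsilon$.

The vector $g=z_k+W_{j-1}-z'$ lies in $E_{j-1}$, and
$$g=(z_k-z_m)+(W_{j-1}-W_j)+(z_m+W_j-z_n)+(z_n-z)+(z-z').$$
Each $\varphi\in\Lambda_{j-1}$ has modulus at most $\varepsilon$ on each of these five terms. For the third use (3.5), and for the fourth use (3.6). So $\|g\|\le10\varepsilon$ by (3.1). Since $f(z_k)\ge0$,
$$f(W_{j-1})\le f(g)+f(z')\le11\varepsilon\mu_{j-1}.$$
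Now (3.3) and (3.4) give
$$\mu_{j-1}\|W_{j-1}\|^q\le A\sum_{m<l\le n}t_l\mu_l\|w_{l,j-1}\|^q\le\frac Ac f(W_{j-1})\le\frac{11A\varepsilon}{c}\,\mu_{j-1}.$$
Therefore $\|z_k-z\|\le11\varepsilon+(11A\varepsilon/c)^{1/q}$ for all large $k$. □

**Theorem 3.3.** *Let $X$ satisfy Opial's condition and (2.1). Let $K\subset X$ be nonempty, bounded, closed and convex, and let $\rho>0$. Then every nonexpansive mapping $T:K+\rho B_X\to CC(K)$ has a fixed point.*

*Proof.* After scaling, $G=K+\rho B_X$ has diameter at most $1$. On $G$ the function $r$ is $2$-Lipschitz, and $d(\cdot,K)\le r\le1$. Put
$$M=\frac{16^qA}{c},\qquad\kappa=\frac1{16M}.$$
By Lemma 2.1 and a translation, we may assume that $0\in K$ and that $r_0=r(0)$ satisfies $2Mr_0\le(\rho/2)^q$. If $r_0=0$ we are done, so let $r_0>0$.

On $\Omega=\{z\in G:0<r(z)<\rho\}$ define
$$t(z)=\kappa\min\{r(z),\rho-r(z)\}^{2q}.$$
If $z\in\Omega$ and $\|z'-z\|\le t(z)$, then $d(z',K)<\rho$ and $|r(z')-r(z)|\le\frac12\min\{r(z),\rho-r(z)\}$. Thus any vectors $v_1,v_2,\ldots\in B_X$ generate a sequence in $\Omega\subset B_X$ by
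$$z_0=0,\qquad t_n=t(z_{n-1}),\qquad z_n=z_{n-1}+t_nv_n. \tag{3.7}$$
It satisfies
$$r(z_n)\ge\tfrac12r(z_{n-1})\ge2^{-n}r_0. \tag{3.8}$$
Put $\eta_n=\kappa2^{-n}(2^{-n}r_0)^q$ for $n\ge0$.

*Step 1: a continuous evader.* We construct an admissible sequence $\{E_n\}$ and continuous mappings
$$y_n:D_n=B_{E_1}\times\dots\times B_{E_n}\to E_{n+1}$$
such that, for all $(v_1,\dots,v_n)\in D_n$,
$$d(y_n,Tz_n)\le\eta_n,\qquad\|y_n-y_{n-1}\|\le t_n+2\eta_{n-1}. \tag{3.9}$$

Take $y_0\in T0$ with $\|y_0\|=r_0$, and let $E_1=\mathbb Ry_0$. Suppose that $E_n$ and $y_{n-1}$ have been chosen. At every point of $D_n$, nonexpansiveness gives $d(y_{n-1},Tz_n)\le\eta_{n-1}+t_n$. So some vector of $Tz_n$, used as $y_n$, satisfies both inequalities in (3.9) strictly. By continuity, the same vector satisfies them on a neighbourhood of that point.

Both inequalities are convex conditions on $y_n$, because $Tz_n$ is convex. A finite partition of unity on the compact set $D_n$, as in [19], therefore gives a continuous $y_n$ with finite-dimensional range. Choose $\Lambda_n$ to contain its predecessors and to satisfy the first line of (3.1). By Lemma 2.4(ii), choose $E_{n+1}$ to contain $E_n$ and the range of $y_n$, and to satisfy the second line.

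Write $u_n=y_n-z_n\in E_{n+1}$. By (3.9),
$$u_n-u_{n-1}=t_n(b_n-v_n)+\xi_n, \tag{3.10}$$
where $b_n\in B_{E_{n+1}}$, $\xi_n\in E_{n+1}$ and $\|\xi_n\|\le2\eta_{n-1}$. Also $\|u_n\|\ge r(z_n)-\eta_n\ge r(z_n)/2>0$.

*Step 2: a finite path.* Fix $L\ge1$. To each $(f,v_1,\dots,v_L)\in B_{E_{L+1}^*}\times D_L$ assign all $(f',v_1',\dots,v_L')$ in the same set for which
$$f'(u_L)=\|u_L\|,\qquad f(v_n')=\|f|_{E_n}\|\quad(1\le n\le L).$$
Here $u_L$ is computed from $v_1,\dots,v_L$. This mapping has closed graph and nonempty convex values, so it has a fixed point by Lemma 2.2. At that point, (3.7) is a finite $f$-path, $f(u_L)=\|u_L\|$, and $\mu_{L+1}=1$.

*Step 3: an estimate independent of $L$.* Put $a_n=\|b_n-v_n\|$. By (2.1),
$$f(b_n-v_n)=f(b_n+v_n)-2\mu_n\le2(\mu_{n+1}-\mu_n)-2c\mu_na_n^q.$$
Apply $f$ to (3.10) and sum. With $S=\|u_L\|+2c\sum_{n=1}^Lt_n\mu_na_n^q>0$, we obtain
$$S\le\mu_1r_0+2\sum_{n=1}^Lt_n(\mu_{n+1}-\mu_n)+2\sum_{n=1}^L\eta_{n-1}\mu_{n+1}. \tag{3.11}$$

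To absorb the two sums, we first show that
$$\mu_{n+1}\,r(z_{n-1})^q\le MS,\qquad1\le n\le L. \tag{3.12}$$
For $1\le j\le L$, (3.9) and (3.10) give
$$r(z_j)\le\|u_L\|+\sum_{j<n\le L}t_na_n+3\sum_{i\ge j}\eta_i.$$
The last term is at most $r(z_j)/2$ by (3.8), so one of the other two is at least $r(z_j)/4$. In either case $\mu_j(r(z_j)/4)^q\le AS/c$: use $\mu_j\le1$ in the first case and (3.3) in the second. For $n<L$, take $j=n+1$ and use $r(z_{n-1})\le4r(z_{n+1})$. For $n=L$, use $r(z_{L-1})^q\le4\|u_L\|$. This proves (3.12).

By (3.12), $t_n\le\kappa\min\{1,(MS/\mu_{n+1})^2\}$ whenever $\mu_{n+1}>0$. Hence
$$2\sum_{n=1}^Lt_n(\mu_{n+1}-\mu_n)\le2\kappa\int_0^\infty\min\{1,(MS/s)^2\}\,ds=4\kappa MS=\frac S4.$$
By (3.8) and (3.12),
$$2\sum_{n=1}^L\eta_{n-1}\mu_{n+1}\le2\kappa MS\sum_{i\ge0}2^{-i}=\frac S4.$$
So (3.11) gives $S\le2\mu_1r_0$. In particular $\mu_1>0$, and (3.12) becomes
$$\frac{\mu_{n+1}}{\mu_1}\,r(z_{n-1})^q\le2Mr_0\le\Big(\frac\rho2\Big)^q,\qquad1\le n\le L. \tag{3.13}$$

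*Step 4: passage to the limit.* Divide $f$ by $\mu_1$. By (3.8) and (3.13), the norm of the resulting functional on each fixed $E_n$ is bounded independently of $L$. A diagonal subsequence as $L\to\infty$ gives a linear functional $f$ on $\bigcup E_n$ and an infinite $f$-path of the form (3.7). It has $\mu_1=1$ and satisfies (3.13) for every $n$. Thus $r(z_n)\le\rho/2$, and so $t_n=\kappa r(z_{n-1})^{2q}$.

If $\mu_n\to\infty$, then $r(z_n)\to0$ by (3.13). If $\{\mu_n\}$ is bounded, then $\tau_n\le f(z_n)\le\mu_n$ is bounded, so $t_n\to0$. In both cases $t_n\to0$ and $r(z_n)\to0$. By Lemma 3.2, $z_n$ converges in norm. Its limit $z$ lies in $K$ and satisfies $r(z)=0$, so $z\in Tz$. □

**Corollary 3.4.** *Let $X$ satisfy (2.1), and suppose that it satisfies Opial's condition or has a $1$-unconditional basis.*

(i) *If $T:X\to CC(X)$ is nonexpansive with bounded range, then $y\in x-Tx$ has a solution for every $y\in X$.*

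(ii) *If a nonempty bounded closed convex set $K$ is a nonexpansive retract of $X$, then every nonexpansive $T:K\to CC(K)$ has a fixed point.*

*Proof.* With a $1$-unconditional basis, $\limsup\|x_n\|\le\limsup\|x_n-y\|$ for all $y$ and all weakly null $\{x_n\}$. Equality for some $y\neq0$ would, by uniform convexity, violate this inequality at $y/2$. So Opial's condition holds. Now apply Theorem 3.3 to $y+T$ for (i), and to $T$ composed with the retraction for (ii). □

We turn to (B). A *binary tree in $K$* consists of a root and, for each vertex $p$, two children $p_+,p_-$, all of them points of $K$. The segment $[p,p_\pm]$ is called the *edge leading to $p_\pm$*.

**Lemma 3.5.** *Let $X$ have a Fréchet differentiable norm. Let $K$ be bounded, closed, convex and not compact, and let $\beta>0$. There is a binary tree in $K$ with the following properties.*

(i) *$\|J(p_+-p)+J(p_--p)\|<\beta$ for every vertex $p$.*

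(ii) *The vertices are distinct, and no three are collinear.*

(iii) *Every point of $X$ has a neighbourhood that meets only finitely many edges.*

(iv) *If $X$ is a Hilbert space, every closed subset of the union of the edges that omits at most one vertex is proximinal.*

*Proof.* Since $K$ is bounded but not totally bounded, there are $\varepsilon>0$ and $k_2,k_3,\ldots\in K$, each at distance at least $\varepsilon$ from the span of its predecessors. In the Hilbert case, pass to a weakly convergent subsequence and let $k_1$ be its limit. Otherwise take any $k_1\in K$. Put
$$k_0=\sum_{i\ge1}2^{-i}k_i,\qquad m_n=\frac{k_0+k_n}2,\qquad I_n=[m_n,m_{n+1}].$$

For $n\ge3$ and $0\le s\le1$, the distance from $(1-s)k_n+sk_{n+1}$ to $\operatorname{span}\{k_2,\dots,k_{n-1}\}$ is at least $\max\{s\varepsilon,\ \varepsilon-s\operatorname{diam}K\}$. Hence
$$\inf\{d(I_j,I_n):2\le j\le n-2\}>0. \tag{3.14}$$

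Let $V_n$ be the affine hull of $k_0,\dots,k_{n+3}$; its dimension is at least $2$. For small $|s_i|$, the point $k_0+\sum_{i=1}^{n+3}s_i(k_i-k_0)$ is an infinite convex combination of $k_1,k_2,\dots$, so it belongs to $K$. Therefore $k_0$, and with it $I_n$, lies in the interior of $K\cap V_n$ relative to $V_n$.

Give $V_n$ a Euclidean structure $|\cdot|$. Since $J$ is odd and continuous, compactness gives $\alpha\in(0,1/2)$ such that
$$\|J(\alpha e+e')+J(\alpha e-e')\|<\beta$$
for every orthonormal pair $e,e'$. Put $\theta=(1-\alpha^2+\alpha^4)^{1/2}<1$.

Suppose that $p,b\in V_n$ and $|p-b|<s$. Choose an orthonormal pair with $b-p=|b-p|e$, and set
$$p_\pm=p+\alpha s(\alpha e\pm e').$$
Then (i) holds and $|p_\pm-b|<\theta s$. These conditions are open, and only finitely many vertices have been chosen so far. We can therefore perturb $p_\pm$ within $V_n$ to secure (ii).

Thus, if a whole generation lies in the open Euclidean ball with centre $b$ and radius $s$, the next can be placed in the concentric ball of radius $\theta s$. The new edges lie in the original ball. The smaller ball lies in every ball of radius $s$ whose centre is within $(1-\theta)s$ of $b$. So in finitely many generations we can move the centre along any polygon and make the radius as small as we wish.

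Take $m_1$ as the root. At stage $n$, use a radius so small that the balls centred on $I_n$ lie in $K$ and have norm diameter less than $1/n$. Move the centre from $m_n$ to $m_{n+1}$. Then shrink the radius until the current generation lies in the initial ball of stage $n+1$. Each stage has finitely many edges, so (3.14) gives (iii).

In the Hilbert case put $\gamma=\liminf_n d(m_1,I_n)$, which is positive by (3.14). Take a simplex of diameter less than $\gamma/2$ in the relative interior of $K\cap V_1$, with $m_1$ in its interior relative to $V_1$. Begin stage 1 by moving the centre through its corners and back to $m_1$. Use a radius so small that the balls lie in $K$ and within distance less than $\gamma$ of $m_1$. Require also that $m_1$ be in the convex hull of any choice of one point from the ball at each corner.

Let $Y$ be a set as in (iv), and let $z\in X$. The ball at each corner contains at least two vertices, hence a point of $Y$. One of these points $y$ satisfies $\langle z-m_1,y-m_1\rangle\ge0$. So
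$$d(z,Y)^2<\|z-m_1\|^2+\gamma^2.$$
On the other hand, points $y_i$ taken from stages tending to infinity converge weakly to $m_1$, and $\liminf\|y_i-m_1\|\ge\gamma$. For them $\liminf\|z-y_i\|^2\ge\|z-m_1\|^2+\gamma^2$. A minimizing sequence for $d(z,Y)$ therefore lies on finitely many edges, and the distance is attained. □

**Theorem 3.6.** *Let $X$ have a Fréchet differentiable norm, let $K\subset X$ be nonempty, bounded, closed and convex, and let $0<\lambda\le1/2$. Every mapping $T:K\to CB(K)$ satisfying $(C_\lambda)$ has a fixed point if and only if $K$ is compact.*

*If $K$ is not compact, the mapping without fixed points can be defined on all of $X$. If moreover $X$ is a Hilbert space, its values can be taken in $P(K)$.*

*Proof.* Suppose first that $K$ is compact; here we follow the argument of [1]. Condition $(C_\lambda)$ implies $(C_{1/2})$. So we can choose $y_n\in Tx_n$ and $x_{n+1}=(x_n+y_n)/2$ as in Lemma 2.3, and then $r(x_n)\to0$. Pass to a subsequence with $x_n\to p$, and take $s_n\in P_T(x_n)$. By (1.1), $r(s_n)\le r(x_n)$. One of the points $x_n,s_n$, say $x_n'$, satisfies $\|x_n'-p\|\ge r(x_n)/2\ge r(x_n')/2$. Hence $r(p)\le r(x_n')+2\|x_n'-p\|\to0$.

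Now let $K$ be noncompact, and take the tree of Lemma 3.5 with $\beta=\lambda/8$. By (ii) and (iii), we can choose $\varepsilon_p\in(0,1/4]$ for each vertex $p$ so that:

- the closed ball with centre $p$ and radius $2\varepsilon_p$ contains no other vertex and meets only edges with endpoint $p$;
- $\varepsilon_{p_\pm}\le\beta\varepsilon_p/4$.

For $x\in X$, let $Tx$ consist of the points of the following two kinds:

(a) the vertices $p$ with $\|x-p\|\ge\varepsilon_p$;

(b) the points $y$ on the edge leading to a vertex $p$ with $\|y-p\|+2\varepsilon_p\le\|x-p\|$.

The balls of radii $\varepsilon_p$ about the vertices are disjoint, so $Tx$ omits at most one vertex. It is closed by (iii), and in the Hilbert case it is proximinal by (iv). Clearly $x\notin Tx$. It remains to verify (1.1), for which we record two estimates.

First, let $y$ lie on the edge leading to $p$, let $\|x'-p\|\ge\varepsilon_p$, and let $s\ge0$. Then
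$$\|y-p\|+2\varepsilon_p\le\|x'-p\|+s\quad\text{implies}\quad d(y,Tx')\le s. \tag{3.15}$$
Indeed, move $y$ towards $p$ by the distance $\min\{s,\|y-p\|\}$. The result is a point of $Tx'$ of kind (b) or (a).

Second, let $\|x'-p\|<\varepsilon_p$ and put $f_\pm=J(p_\pm-p)$. Then $\|x'-p_\pm\|\ge\varepsilon_{p_\pm}$, and
$$\|x'-p_\pm\|\ge\|p-p_\pm\|+f_\pm(p-x').$$
Applying (3.15) on the edge leading to $p_\pm$ gives, for either sign,
$$d(p,Tx')\le\max\{0,\ \beta\varepsilon_p/2-f_\pm(p-x')\}. \tag{3.16}$$
By (i), one of the two numbers $f_\pm(p-x')$ is at least $-\beta\varepsilon_p/2$. Hence
$$d(p,Tx')\le\beta\varepsilon_p. \tag{3.17}$$

Now suppose that $\sigma=\|x-x'\|\ge\lambda\min\{r(x),r(x')\}$. By symmetry it suffices to show that $d(y,Tx')\le\sigma$ for each $y\in Tx$.

*Points of kind (b).* Here $\|y-p\|+2\varepsilon_p\le\|x'-p\|+\sigma$. If $\|x'-p\|\ge\varepsilon_p$, use (3.15). Otherwise $\|y-p\|+\varepsilon_p\le\sigma$, and (3.17) gives the result.

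*Points of kind (a).* Let $y=p$. If $\|x'-p\|\ge\varepsilon_p$, then $p\in Tx'$. If $\sigma\ge\beta\varepsilon_p$, use (3.17). In the remaining case,
$$\|x'-p\|<\varepsilon_p\le\|x-p\|,\qquad\sigma<\beta\varepsilon_p\le\varepsilon_p/16. \tag{3.18}$$
Only here do we use the lower bound on $\sigma$. It gives $\min\{r(x),r(x')\}<\varepsilon_p/8$. So there are $x''\in\{x,x'\}$ and $v\in Tx''$ with $\|v-x''\|<\varepsilon_p/8$. Then
$$\|v-x'\|<\varepsilon_p/4,\qquad3\varepsilon_p/4<\|v-p\|<5\varepsilon_p/4.$$

By the choice of $\varepsilon_p$, the point $v$ is not a vertex, and it is of kind (b) for an edge with endpoint $p$. This is not the edge leading to $p$, since that would force $\|v-x''\|\ge2\varepsilon_p$. So, say, $v\in[p,p_+]$. Then $f_+(v-p)=\|v-p\|$, and (i) gives
$$f_-(p-x')\ge(1-\beta)\|v-p\|-\varepsilon_p/4>\varepsilon_p/4>\beta\varepsilon_p/2.$$
By (3.16), $p\in Tx'$. This proves $(C_\lambda)$. □

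*Remark 3.7.* The hypothesis on $P_T$ cannot be deleted from the weak convergence theorem [10, Theorem 3.5], whatever the control sequences, even when a fixed point exists.

Let $X$ be an infinite-dimensional Hilbert space, and let $T$ be the mapping above for $K=B_X$. Fix $a$ with $\|a\|=4$, and put $T'x=Tx\cup\{a\}$ on $5B_X$. In case (3.18) both points have norm less than $3/2$, and there $d(\cdot,T'\cdot)=r$. So $T'$ is generalized nonexpansive. Its values are proximinal and its only fixed point is $a$. But $P_{T'}(x)\subset B_X$ for $x\in B_X$. Every three-step sequence of [10] that starts in $B_X$ therefore stays in $B_X$, and cannot converge weakly to $a$.

*Remark 3.8.* Some cases are not settled here. The proof of Theorem 3.3 needs $T$ on a neighbourhood of $K$, because the path (3.7) may leave $K$. It needs Opial's condition in Lemma 2.4(ii), so it does not cover $L_p[0,1]$ for $p\ne2$. The values in Theorem 3.6 are not convex, and we do not know whether Theorem 3.3 extends to generalized nonexpansive mappings with convex values.

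## References

[1] T. Suzuki, "Fixed point theorems and convergence theorems for some generalized nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 340, pp. 1088–1095, 2008.

[2] J. García-Falset, E. Llorens-Fuster, and T. Suzuki, "Fixed point theory for a class of generalized nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 375, pp. 185–195, 2011.

[3] S. B. Nadler Jr., "Multi-valued contraction mappings," *Pacific Journal of Mathematics*, vol. 30, pp. 475–488, 1969.

[4] E. Lami Dozo, "Multivalued nonexpansive mappings and Opial's condition," *Proceedings of the American Mathematical Society*, vol. 38, pp. 286–292, 1973.

[5] T. C. Lim, "A fixed point theorem for multivalued nonexpansive mappings in a uniformly convex Banach space," *Bulletin of the American Mathematical Society*, vol. 80, pp. 1123–1126, 1974.

[6] H. K. Xu, "Metric fixed point theory for multivalued mappings," *Dissertationes Mathematicae*, vol. 389, 2000.

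[7] T. Domínguez Benavides and B. Gavira, "Does Kirk's theorem hold for multivalued nonexpansive mappings?" *Fixed Point Theory and Applications*, vol. 2010, Article ID 546761, 2010.

[8] A. Abkar and M. Eslamian, "Fixed point theorems for Suzuki generalized nonexpansive multivalued mappings in Banach spaces," *Fixed Point Theory and Applications*, vol. 2010, Article ID 457935, 2010.

[9] OpenAI, "Fixed points of nonexpansive maps in reflexive Banach spaces," preprint, github.com/openai/math, September 2026.

[10] Z. Zuo, "Three-step fixed point iteration for generalized multivalued mapping in Banach spaces," *Journal of Applied Mathematics*, vol. 2012, Article ID 235120, 2012.

[11] J.-P. Gossez and E. Lami Dozo, "Some geometric properties related to the fixed point theory for nonexpansive mappings," *Pacific Journal of Mathematics*, vol. 40, pp. 565–573, 1972.

[12] V. Klee, "Some topological properties of convex sets," *Transactions of the American Mathematical Society*, vol. 78, pp. 30–45, 1955.

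[13] P. K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact," *Proceedings of the American Mathematical Society*, vol. 93, pp. 633–639, 1985.

[14] G. López-Acedo, A. Nicolae, and B. Piątek, "'Lion–Man' and the fixed point property," *Geometriae Dedicata*, vol. 202, pp. 69–80, 2019.

[15] B. Bollobás, I. Leader, and M. Walters, "Lion and man—can both win?" *Israel Journal of Mathematics*, vol. 189, pp. 267–286, 2012.

[16] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[17] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Mathematical Journal*, vol. 8, pp. 457–459, 1941.

[18] K. Goebel and W. A. Kirk, "Iteration processes for nonexpansive mappings," *Contemporary Mathematics*, vol. 21, pp. 115–123, 1983.

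[19] E. Michael, "Continuous selections. I," *Annals of Mathematics*, vol. 63, pp. 361–382, 1956.
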